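# A LUSIN-TYPE CONVERSE TO SECOND-ORDER EPI-DIFFERENTIABILITY IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the objective functions of nonlinear programming under a constraint qualification, the second-order epi-derivative relative to a subgradient is finite exactly on the normal cone to the subgradient set at that subgradient. This property is shown to characterize such objectives up to sets of small measure. Let $f$ be any proper lower semicontinuous function on $\mathbb R^n$, and let $S$ be a Borel set of finite $n$-dimensional Hausdorff measure in the graph of its proximal subgradient mapping. The property holds almost everywhere on $S$ if and only if, for every $\varepsilon>0$, some maximum of finitely many $\mathcal C^2$ functions reproduces the value, the subgradient and the second-order epi-derivative of $f$ at all pairs of $S$ outside a set of measure less than $\varepsilon$. When $f$ is convex the $\mathcal C^2$ functions can be taken convex, provided an arbitrarily small error in the values is allowed. The condition holds for every proper lower semicontinuous semialgebraic function, and it fails for some differentiable strongly convex functions of one variable.

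**1. Introduction.** The model problem of second-order nonsmooth analysis is the minimization of a *max function*

$$g(x)=\max\{g_1(x),\dots,g_m(x)\},\qquad g_i\in\mathcal C^2(\mathbb R^n).\tag{1.1}$$

With one extra variable this is a smooth nonlinear program satisfying the Mangasarian-Fromovitz qualification. Rockafellar [1] studied the wider class

$$h(x)=\theta(F(x)),\tag{1.2}$$

where $\theta$ is proper, convex and piecewise linear-quadratic and $F$ is of class $\mathcal C^2$. Such a function is now called *fully amenable* [2] at the points where no nonzero $y\in N_{\operatorname{dom}\theta}(F(x))$ has $y\nabla F(x)=0$. He proved that at these points $h$ is twice epi-differentiable relative to every subgradient, and he computed the derivative.

His purpose was to find a central class of functions having such derivatives. Later work has enlarged the class, notably through parabolic regularity [3, 4]. Here we ask how large it already is. Which functions coincide, apart from a small exceptional set, with the objective of a single finite nonlinear program?

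Smallness should not be measured in the variable $x$. Kinks and constraint boundaries have Lebesgue measure zero, and they are where minimizers tend to lie. We use the Hausdorff measure $\mathcal H^n$ on the graph of the subgradient mapping, which gives weight to kinks of every dimension. For a convex function it is comparable to Lebesgue measure on the argument of the proximal mapping.

The answer is a converse to Rockafellar's theorem. One of his conclusions is that the second-order epi-derivative is finite precisely on a certain normal cone. For an arbitrary proper lower semicontinuous function, we show that this conclusion alone, holding almost everywhere on a part of the graph of finite measure, forces agreement with a function (1.1) on all but an arbitrarily small portion of that part. The part of the graph where the conclusion fails meets the graph of every fully amenable function in a null set. For convex functions the $g_i$ can be chosen convex if the values are allowed a small error. We obtain no bound on $m$, and nothing is asserted about a prescribed point of the graph.

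Three lines of earlier work are close to ours. The first consists of Lusin theorems in the variable $x$. A convex function agrees off a small set with a $\mathcal C^2$ function (Alberti [5]), and so does a function having proximal subgradients almost everywhere [6]. The approximant of a convex function can be made convex and $\mathcal C^{1,1}$ [7, 8]. It can be made convex and $\mathcal C^2$ under local strong convexity (Azagra, Drake and Hajłasz [9]) or in one variable (Goldstein and Hajłasz [10]). All these approximants are smooth, so the kinks are discarded.

The second line concerns the structure of the graph and of the singular sets. It includes the almost everywhere existence of generalized second derivatives [11, 12] and the $\mathcal C^2$ rectifiability of singular strata [5, 13]. The third establishes generic nondegeneracy for convex [14] and semialgebraic [15] problems. To our knowledge, none of this work produces one finite model valid on all strata at once, or identifies the obstruction to such a model.

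Throughout, $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous. For $f(x)$ finite, $\partial f(x)$ is the convex set of *proximal subgradients*, that is, of vectors $v$ such that for some $\rho\ge0$

$$f(x')\ge f(x)+v\cdot(x'-x)-\tfrac12\rho|x'-x|^2\quad\text{for all }x'\text{ near }x.\tag{1.3}$$

For convex $f$ this is the usual subgradient set. Let $\Gamma(f)=\{(x,v)\mid v\in\partial f(x)\}$, and for a pair in $\Gamma(f)$ put

$$\Delta_tf(\xi)=[f(x+t\xi)-f(x)-tv\cdot\xi]\big/\tfrac12t^2 .\tag{1.4}$$

If these functions epi-converge as $t\downarrow0$, the limit is the second-order epi-derivative $f''_{x,v}$. As in [2], we do not make first-order epi-differentiability part of the definition. Applying (1.3) to another subgradient $v'$ gives $\Delta_tf(\xi)\ge 2(v'-v)\cdot\xi/t-\rho|\xi|^2$ for bounded $\xi$ and small $t$. Hence

$$\operatorname{dom}f''_{x,v}\subset N_{\partial f(x)}(v)=\{\xi\mid \xi\cdot(v'-v)\le0\text{ for all }v'\in\partial f(x)\}.\tag{1.5}$$

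DEFINITION 1.1. A pair $(x,v)\in\Gamma(f)$ is *tight* if $f''_{x,v}$ exists and equality holds in (1.5).

EXAMPLE 1.2. For $h$ as in (1.2), let $\Gamma_0(h)$ consist of the pairs in $\Gamma(h)$ at which the constraint qualification holds. At such points the subgradients used in [1] are the proximal ones [1, Propositions 2.5 and 2.8]. Formulas (4.35) and (4.37) of [1, Theorem 4.5] state that every pair in $\Gamma_0(h)$ is tight. Max functions are of this form, with $\Gamma_0(g)=\Gamma(g)$.

EXAMPLE 1.3. Let $f$ be convex and suppose $f''_{x,v}$ exists. Suppose also that for every $\xi\in N_{\partial f(x)}(v)$ the parabolic derivative $f''_x(\xi,\eta)$ of [1, Definition 2.11] is finite for some $\eta$. Then $(x,v)$ is tight, because $\Delta_tf(\xi+\frac12t\eta')$ is the parabolic difference quotient at $\eta'$ minus $v\cdot\eta'$; compare [4]. The Euclidean norm on $\mathbb R^n$, $n\ge2$, is tight at every pair, although it is not fully amenable at the origin.

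EXAMPLE 1.4. Let $f'(x)=x+c(x)$ on $\mathbb R$, where $c$ is the Cantor function extended by constants. Then $f$ is differentiable and strongly convex. Its proximal mapping carries a set of measure one onto the Cantor set, and so has derivative zero almost everywhere on that set. At the corresponding pairs $\operatorname{dom}f''_{x,v}=\{0\}$ by Proposition 2.1 below, whereas $N_{\partial f(x)}(v)=\mathbb R$. Thus tightness fails on a set of positive length.

In §2 we describe the tight pairs of a convex function and show that, almost everywhere, tightness is determined by any measurable piece of the graph. In §3 we prove an auxiliary smoothing theorem. It is needed in a form not covered by [9, 10], so a full proof is included, but no priority is claimed for it. In §4 the max functions are constructed and the main results, Theorems 4.4 and 4.5, are proved. Consequences for semialgebraic functions and for multiplier rules follow.

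**2. Tight pairs of convex functions.** In this section $f$ is convex. Its proximal mapping $P=P_f$ is nonexpansive, and

$$z\mapsto(x,v)=(P(z),\,z-P(z))\tag{2.1}$$

is a bi-Lipschitz parametrization of $\Gamma(f)$ by $\mathbb R^n$. We keep the notation (2.1) and write $|E|$ for Lebesgue measure. By Rademacher's theorem $P$ is differentiable almost everywhere. The derivative formula in the next proposition goes back to [11].

PROPOSITION 2.1. *Suppose $P$ is differentiable at $z$, and let $A=\nabla P(z)$, $L(z)=\ker A$. Then $f''_{x,v}$ exists, its domain is $L(z)^\perp$, and*

$$f''_{x,v}(Aw)=w\cdot Aw-|Aw|^2.\tag{2.2}$$

*If $w_t\to w$ and $\xi_t=[P(z+tw_t)-x]/t$, then $\xi_t\to Aw$ and $\Delta_tf(\xi_t)\to f''_{x,v}(Aw)$. Furthermore $\partial f(x)\subset v+L(z)$, and $(x,v)$ is tight if and only if $\partial f(x)$ is a neighborhood of $v$ relative to $v+L(z)$.*

PROOF. The function $e=(f+\frac12|\cdot|^2)^*$ has gradient $P$. Therefore $A$ is symmetric and positive semidefinite, and the quotients $\Delta_te$, taken at $z$ relative to $x$, converge to $w\cdot Aw$ uniformly on bounded sets. The conjugate of $\frac12\Delta_te$ is $\frac12(\Delta_tf+|\cdot|^2)$. Conjugation preserves epi-convergence [2, Theorem 11.34], which gives (2.2) and the domain.

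Since $\xi_t$ is the gradient of $\frac12\Delta_te$ at $w_t$, we have

$$\Delta_tf(\xi_t)+|\xi_t|^2=2\xi_t\cdot w_t-\Delta_te(w_t)\to w\cdot Aw.$$

Finally, (1.5) gives $\partial f(x)\subset v+L(z)$. Equality in (1.5) means that the convex set $\partial f(x)$ has no nonzero normal at $v$ within $L(z)$, and this is the neighborhood condition. ∎

We call $z$ a *tight point* if $P$ is differentiable at $z$ and $(x,v)$ is tight.

For $J\subset\{1,\dots,n\}$, let $I$ denote the complementary index set, and write $x=(x_I,x_J)$. The space $\mathbb R^\emptyset$ is a single point, of measure one. Let $D_J(z)$ be the projection of $\partial f(x)$ on $\mathbb R^J$. Say that $J$ is *adapted* at a point of differentiability $z$ if $w\mapsto w_J$ maps $L(z)$ bijectively onto $\mathbb R^J$. Adapted sets always exist. For any one of them, Proposition 2.1 says that

$$z\text{ is tight}\iff v_J\in\operatorname{int}D_J(z).\tag{2.3}$$

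PROPOSITION 2.2. *Let $T_J(z)=(x_I,v_J)$. If $N\subset\mathbb R^n$ is a null set, then so is the set of $z$ at which $J$ is adapted and $T_J(z)\in N$.*

PROOF. By the area formula for the Lipschitz mapping $T_J$, it suffices to show that $\nabla T_J(z)$ is nonsingular when $J$ is adapted. Suppose $(Aw)_I=0$ and $(w-Aw)_J=0$. The vector $Aw$ is orthogonal to $L(z)$ and supported in $J$. Since $L(z)$ projects onto $\mathbb R^J$, it follows that $Aw=0$. Then $w\in L(z)$ and $w_J=0$, so $w=0$. ∎

PROPOSITION 2.3. *If $C\subset\mathbb R^k\times\mathbb R^l$ is closed and has convex slices $C_a=\{b\mid(a,b)\in C\}$, then $\{(a,b)\in C\mid b\notin\operatorname{int}C_a\}$ is a Borel set of measure zero.*

PROOF. The set where $b\in\operatorname{int}C_a$ is the union, over closed rational boxes $Q$, of the Borel sets $\{a\mid Q\subset C_a\}\times\operatorname{int}Q$. The boundary of a convex set is null, so Fubini's theorem applies. ∎

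The necessity in our main theorem rests on the next fact.

PROPOSITION 2.4. *Let $f$ and $\chi$ be finite convex functions with $P_f=P_\chi$ on a compact set $Z$. Then almost every $z\in Z$ that is tight for $\chi$ is tight for $f$.*

PROOF. The two mappings have the same derivative almost everywhere on $Z$, and hence the same spaces $L(z)$. For each $J$ and each closed rational box $Q\subset\mathbb R^J$ with nonempty interior, let $Z_{J,Q}$ be the compact set of $z\in Z$ such that the projection of $\partial\chi(x)$ on $\mathbb R^J$ contains $Q$. Every point of $Z$ that is tight for $\chi$ lies in some $Z_{J,Q}$ with $J$ adapted. We may therefore fix $J$ and $Q$.

Suppose $x,x'\in P(Z_{J,Q})$ and $x_I=x'_I$. Monotonicity of $\partial\chi$ gives $(b-b')\cdot(x_J-x'_J)\ge0$ for all $b,b'\in Q$, so $x=x'$. It follows that in the compact set

$$C=\{(x_I,v'_J)\mid x\in P(Z_{J,Q}),\ v'\in\partial f(x)\}$$

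the slice over $x_I$ is exactly the convex set $D_J(z)$ formed from $f$. We have $T_J(z)\in C$ for $z\in Z_{J,Q}$. By Propositions 2.2 and 2.3, $v_J\in\operatorname{int}D_J(z)$ for almost every such $z$ at which $J$ is adapted. Now apply (2.3). ∎

**3. Convex functions of class $\mathcal C^2$.** The pieces of our max functions will come from the following theorem. It is applied to partial minimizations of $f$, whose Hessians may be singular on large sets.

THEOREM 3.1. *Let $f:\mathbb R^n\to\mathbb R$ be convex, $X\subset\mathbb R^n$ compact and $\varepsilon>0$. There is a convex $\mathcal C^2$ function $g$ on $\mathbb R^n$ such that $f\le g\le f+\varepsilon$ on $X$ and $|\{x\in X\mid g(x)\ne f(x)\}|<\varepsilon$.*

The proof uses the sets

$$M(x,h)=\{z\mid f(x+z)+f(x-z)-2f(x)\le h\},\qquad h>0,$$

which are a form of Macbeath's regions [16]. For $f$ finite, convex and superlinear they are compact, convex, symmetric neighborhoods of $0$. They increase with $h$, and $M(x,sh)\subset sM(x,h)$ for $s\ge1$. Part (a) below adapts the overlap property in [17], and part (b) uses Caffarelli's centered sections [18].

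PROPOSITION 3.2. *Let $f$ be finite, convex and superlinear.*

(a) *Let $M_i=M(x_i,h_i)$ be any family with the $h_i$ bounded, and let $0<c\le\frac12$ and $\Lambda\ge1$. If the sets $x_i+cM_i$ all lie in a measurable set $N$, then the union of the sets $x_i+\Lambda M_i$ has outer measure at most $(25\Lambda/c)^n|N|$.*

(b) *For every $x$ and $h>0$ there is an affine function $\ell$ with $\ell(x)=f(x)+h$ and $\ell-f\le(n+1)h$, such that*

$$\{y\mid \ell(y)-f(y)\ge-(n+1)h\}\subset x+2n(n+2)M(x,h).$$

PROOF. (a) We first show that

$$\tfrac14M(x,h)\subset M(y,h)\subset2M(x,h)\quad\text{when }y\in x+\tfrac12M(x,h).\tag{3.1}$$

Translating and subtracting an affine function, assume $x=0$ and $f\ge f(0)=0$. Then $f\le h$ on $M=M(0,h)$. If $z\in\frac12M$, then $y\pm z\in M$, so $z\in M(y,2h)\subset2M(y,h)$. If $z\in M(y,h)$, the identity $\pm z/2=\frac12(y\pm z)+\frac12(-y)$ gives

$$f(z/2)+f(-z/2)\le \tfrac12h+f(y)+f(-y)\le h.$$

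This proves (3.1).

Group the indices by the dyadic size of $h_i$. Starting with the largest size, select in each group a maximal family of sets $x_i+cM_i$ disjoint from each other and from those already selected. Every $x_j+cM_j$ then meets a selected set $x_i+cM_i$ with $h_j\le2h_i$, say at $y$. By (3.1),

$$M_j\subset4M(y,h_j)\subset8M(y,h_i)\subset16M_i .$$

Hence $x_j+\Lambda M_j\subset x_i+25\Lambda M_i$. The selected sets are disjoint and have interior points, so they are countable in number. Summing their volumes gives (a).

(b) Put $k_p(y)=f(x)+h+p\cdot(y-x)-f(y)$. The integral $\int(k_p)_+\,dy$ is a finite, differentiable, coercive function of $p$. At a minimizer $p$ its gradient vanishes, which says that $x$ is the centroid of the convex body $C=\{k_p\ge0\}$. Take $\ell=f+k_p$.

If $x+z\in C$, then $x-z/n\in C$ by the Minkowski-Radon inequality for centroids. Concavity gives $h=k_p(x)\ge k_p(x+z)/(n+1)$. Since $k_p(x\pm z/n)\ge0$, we also have $z/n\in M(x,2h)$. Thus $C-x\subset2nM(x,h)$. Finally, if $k_p(y)\ge-(n+1)h$, concavity shows that $x+(y-x)/(n+2)\in C$. ∎

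Let $\mathcal K$ be the class of convex functions $f$ with Lipschitz gradient such that, for some $a>0$, $f-a|\cdot|^2$ is constant outside a compact set. Fix a smooth even probability density $\omega$ supported in the unit ball, and put

$$G(x,r)=\int f(x+rw)\,\omega(w)\,dw,\qquad H_r(x)=\nabla_x^2G(x,r)\quad(r>0).$$

The function $G$ is jointly convex, smooth for $r>0$, and nondecreasing in $r\ge0$, with $G(x,0)=f(x)$. The matrix $H_r(x)$ is an average of $\nabla^2f$ over the ball of radius $r$ about $x$.

PROPOSITION 3.3. *Let $f\in\mathcal K$ and $\delta,\varepsilon>0$. For every sufficiently small $R>0$ there exist $g\in\mathcal K$ and a continuous function $r(\cdot)$ with values in $[R,2(n+1)R]$ such that*

$$f\le g\le f+\varepsilon,\qquad|\{g\ne f\}|<\varepsilon,\qquad\|\nabla^2g(y)-H_{r(y)}(y)\|\le\delta\ \text{ for a.e. }y.$$

PROOF. We may assume $0\le\nabla^2f\le \mathrm{Id}$ and $\delta<1$. Let $\lambda=\delta/5$. Call $(x,r)$ *bad* if $0<r\le R$ and $\|H_r(x)-H_R(x)\|>2\lambda$. We shall mollify $f$ at a variable radius that avoids all bad pairs. The radius is selected by minimizing a jointly convex function, so that convexity is kept.

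*Step 1: bad pairs spread.* Let $N_R$ be the open set of $x$ such that $\|H_r(x)-H_R(x)\|>\lambda$ for some $r\in(0,R]$. For $R\le1$ these sets lie in a fixed ball. Since $H_r\to\nabla^2f$ almost everywhere, $|N_R|\to0$ as $R\to0$.

Fix $x$, $r>0$ and $m\in M(x,r^2)$, and subtract from $f$ its tangent function at $x$. For $|w|\le1$ and $|t|\le\frac12$,

$$0\le f(x+rw+tm)\le\tfrac12f(x+2rw)+\tfrac12f(x+2tm)\le\tfrac32r^2 .$$

Convexity in $t$ then yields $|f(x+rw+cm)-f(x+rw)|\le3cr^2$ for $0<c\le\frac12$. Because $H_r(x)=r^{-2}\int f(x+rw)\nabla^2\omega(w)\,dw$, we obtain

$$\|H_r(x+cm)-H_r(x)\|\le3c\int\|\nabla^2\omega\|.$$

Choose $c\le\frac12$, independent of $R$, so that the right side is at most $\lambda/2$. For $r\le R$ the estimate also holds with $H_R$ in place of $H_r$, since $M(x,r^2)\subset M(x,R^2)$. Therefore

$$x+cM(x,r^2)\subset N_R\quad\text{for every bad pair }(x,r).\tag{3.2}$$

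*Step 2: a majorant.* Index the bad pairs as $(x_i,r_i)$, and put

$$K=16(n+1)/\lambda^2,\qquad h_i=Kr_i^2,\qquad a_i=2\sqrt{(n+1)h_i}.$$

Let $\ell_i$ be given by Proposition 3.2(b) for $(x_i,h_i)$, and let $p_i$ be its gradient. Thus $\ell_i-f\le a_i^2/4$. Define

$$U=\bigcup_i\{\ell_i-f\ge-a_i^2/4\}.$$

This set lies in the union of the sets $x_i+2n(n+2)KM(x_i,r_i^2)$. By (3.2) it is bounded. By Proposition 3.2(a) its outer measure is less than $\varepsilon$ when $R$ is small.

The function $f^*-\frac14|\cdot|^2$ is strongly convex with modulus $\frac12$. Its conjugate $f_0$ is convex with a 2-Lipschitz gradient, and

$$f(y)=\min_z\{f_0(z)+|y-z|^2\}.$$

The minimum is attained at $z_y=y-\frac12\nabla f(y)$. Put $\ell_i^0=\ell_i+\frac14|p_i|^2$. Then $\ell_i(y)=\min_z\{\ell^0_i(z)+|y-z|^2\}$, and by conjugacy $\sup(\ell_i^0-f_0)=\sup(\ell_i-f)\le a_i^2/4$.

A function with a $\kappa$-Lipschitz gradient, bounded above by $s$, satisfies "value $+\,|\text{gradient}|^2/2\kappa\le s$" at each point. Applied to $\ell_i^0-f_0$, this shows that $k_i=(\ell_i^0-f_0)_+$ is $a_i$-Lipschitz. Applied to $\ell_i-f$, it gives

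$$(\ell_i^0-f_0)(z_y)=(\ell_i-f)(y)+\tfrac14|p_i-\nabla f(y)|^2\le\tfrac12\big[(\ell_i-f)(y)+a_i^2/4\big].$$

Thus $k_i(z_y)=0$ for all $i$ when $y\notin U$.

For $\sigma\ge0$ define

$$W(z,\sigma)=\sup_i\,(k_i(z)-a_i\sigma)_+,\qquad V(y,\sigma)=\min_z\{f_0(z)+W(z,\sigma)+|y-z|^2\},$$

with $W=0$ if there are no bad pairs, and put $E(y,\sigma)=V(y,\sigma)-f(y)$. The function $f_0+W$ is the supremum of $f_0$ and the affine functions $\ell_i^0(z)-a_i\sigma$. Hence $V$ is continuous and jointly convex, and $V(\cdot,\sigma)-|\cdot|^2$ is concave. Moreover

$$0\le E(y,\sigma)\le W(z_y,\sigma)\le(n+1)KR^2,\qquad E(x_i,\sigma)\ge h_i-a_i\sigma.\tag{3.3}$$

In particular $E=0$ when $y\notin U$. Also $E=0$ when $\sigma\ge\sigma_0:=2(n+1)R/\lambda$, because $a_i/4\le\sigma_0$.

We claim that

$$E\big(y,\ \sigma+\sqrt{2E(y,\sigma)}\,\big)=0.\tag{3.4}$$

Let $z$ attain the minimum in $V(y,\sigma)$, and put $s=W(z,\sigma)$. Strong convexity gives $E(y,\sigma)\ge s+|z-z_y|^2$. For each $i$ we have $k_i(z)-a_i\sigma\le\min\{s,a_i^2/4\}\le a_i\sqrt s$. Therefore

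$$k_i(z_y)\le a_i\big(\sigma+\sqrt s+|z-z_y|\big)\le a_i\big(\sigma+\sqrt{2E(y,\sigma)}\,\big).$$

Now (3.4) follows from (3.3). Since $E(y,\cdot)$ is convex, (3.4) implies that its right derivative at $\sigma$ is at most $-\sqrt{E(y,\sigma)/2}$.

*Step 3: selection of the radius.* Put

$$\Phi(y,\sigma)=(1-\lambda)G(y,\lambda\sigma)+\lambda V(y,\sigma)+\tfrac12\lambda\sigma^2,\qquad g(y)=\min_{\sigma\ge0}\Phi(y,\sigma).$$

The minimizer $\sigma(y)$ is unique, lies in $[0,\sigma_0]$, and is continuous in $y$. The function $g$ is convex and $g-|\cdot|^2$ is concave, so $\nabla g$ is Lipschitz. Furthermore $f\le g\le f+\lambda E(\cdot,0)$. Hence $g=f$ outside $U$, $g\in\mathcal K$, and $g\le f+\varepsilon$ for small $R$.

At $\sigma=\sigma(y)$ the right derivative of $\Phi(y,\cdot)$ is nonnegative. Since $\partial G/\partial r\le r$, this gives $\sqrt{E(y,\sigma)/2}\le2\sigma$, that is,

$$E(y,\sigma(y))\le8\sigma(y)^2.\tag{3.5}$$

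At $y=x_i$, (3.3) and (3.5) yield $h_i\le a_i\sigma(x_i)+8\sigma(x_i)^2$. If $\lambda\sigma(x_i)\le r_i$, the right side is at most $h_i/2+h_i/4$, which is impossible. Thus

$$\lambda\sigma(x)>r\quad\text{for every bad pair }(x,r).\tag{3.6}$$

Define $r(y)=\max\{R,\lambda\sigma(y)\}$.

*Step 4: the Hessian.* Suppose $\nabla g$ is differentiable at $y$ and $r:=\lambda\sigma(y)>0$. The function $\Phi(\cdot,\sigma(y))$ touches $g$ from above at $y$, so $\nabla^2g(y)\le H_r(y)+2\lambda\,\mathrm{Id}$.

For the lower bound write $\sigma(y\pm z)=\bar\sigma\pm\tau$. As $z\to0$ we have $\bar\sigma\to\sigma(y)$ and $\tau\to0$. The Hessian form of $G$ at $(y,r)$, evaluated on $(z,s)$, is

$$\int(z+sw)\cdot\nabla^2f(y+rw)(z+sw)\,\omega(w)\,dw\ \ge\ z\cdot H_r(y)z-2|z||s|.$$

Using $g(y)\le\Phi(y,\bar\sigma)$ and the joint convexity of $V$, we get

$$
\begin{aligned}
g(y+z)+g(y-z)-2g(y)&\ge(1-\lambda)z\cdot H_r(y)z-2\lambda|z||\tau|+\lambda\tau^2-o(|z|^2+\tau^2)\\
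&\ge z\cdot H_r(y)z-3\lambda|z|^2-o(|z|^2).
\end{aligned}
$$

Hence $\|\nabla^2g(y)-H_r(y)\|\le3\lambda$. If $r\ge R$, then $r=r(y)$ and we are done. If $r<R$, the pair $(y,r)$ is not bad, by (3.6), so $\|\nabla^2g(y)-H_R(y)\|\le5\lambda=\delta$.

Where $\sigma(y)=0$, (3.5) gives $g(y)=f(y)$, and by (3.6) no pair $(y,r)$ is bad. At almost every such point $\nabla^2g(y)=\nabla^2f(y)=\lim_{r\downarrow0}H_r(y)$, which is within $2\lambda$ of $H_R(y)$. ∎

PROOF OF THEOREM 3.1. Take an open ball containing $X$. By [8, Corollary 3.10] there are convex $\mathcal C^{1,1}$ functions on this ball that majorize $f$ and differ from it on sets of arbitrarily small measure. A sequence of them converges to $f$ almost everywhere, and hence uniformly on $X$ [19, Theorem 10.8]. The gluing in the proof of [8, Proposition 6.2] extends any one of them, from a smaller ball still containing $X$, to a member of $\mathcal K$. It therefore suffices to treat $f\in\mathcal K$.

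Apply Proposition 3.3 repeatedly, with tolerances $2^{-j}$ and $2^{-j}\varepsilon$ at step $j\ge1$. This gives functions $f^{(j)}\in\mathcal K$ and continuous matrix functions $A_j$, constant outside compact sets, with $\|\nabla^2f^{(j)}-A_j\|\le2^{-j}$ almost everywhere. At step $j+1$ choose $R$ so small that $A_j$ oscillates by at most $2^{-j}$ on balls of radius $2(n+1)R$. Since $A_{j+1}(y)$ is an average of $\nabla^2f^{(j)}$ over such a ball about $y$, we have $\|A_{j+1}-A_j\|\le2^{1-j}$.

Thus the $A_j$ converge uniformly to a continuous $A$, and the $f^{(j)}$ converge uniformly to a convex $g$ whose distributional Hessian is $A$. So $g\in\mathcal C^2$, $f\le g\le f+\varepsilon$ and $|\{g\ne f\}|<\varepsilon$. ∎

**4. Max functions and the general theorem.** We begin with the construction for convex functions. Each kink is represented by finitely many partial minimizations of $f$, which resemble the $\mathcal U$-Lagrangians of [20]. Smoothing a piece that belongs to one stratum could spoil the values on another. This is prevented by raising each stratum by an amount proportional to the dimension of its subgradient sets.

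THEOREM 4.1. *Let $f$ be convex, let $Z$ be a measurable set of tight points with $|Z|<\infty$, and let $\varepsilon>0$. For every sufficiently small $\eta>0$ there are a compact set $Z'\subset Z$ with $|Z\setminus Z'|<\varepsilon$ and a max function $g$ with convex pieces $g_i$ such that, for $z\in Z'$,*

$$v\in\partial g(x),\qquad g''_{x,v}=f''_{x,v},\qquad g(x)=f(x)+\eta\dim\partial f(x).\tag{4.1}$$

PROOF. We shall discard subsets of $Z$ of arbitrarily small measure finitely many times. First make $Z$ bounded. Choose $\kappa$ larger than the suprema of $|x|$ and $|v|$ as $z$ ranges over a bounded neighborhood of $Z$. Replace $f$ by

$$x\mapsto\inf_{x'}\{f(x')+\kappa|x-x'|\}+(|x|-\kappa)_+^2 .$$

On that neighborhood this leaves $P$ and $f(x)$ unchanged, and replaces $\partial f(x)$ by its intersection with the ball of radius $\kappa$. So we may assume that $f$ is finite and superlinear. Put $d(z)=\dim\partial f(x)$. For tight $z$ this equals $\dim L(z)$.

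*Step 1: partial minimizations.* For $J\subset\{1,\dots,n\}$ and $b\in\mathbb R^J$ define

$$f_{J,b}(a)=\min_{c\in\mathbb R^J}\{f(a,c)-b\cdot c\}\quad(a\in\mathbb R^I),\qquad m_{J,b}(x)=f_{J,b}(x_I)+b\cdot x_J .$$

These are finite convex functions, and $m_{J,b}\le f$. Equality holds at $x=P(z)$ exactly when $b$ is a subgradient of $f(x_I,\cdot)$ at $x_J$. By [19, Theorem 23.9] this means $b\in D_J(z)$.

The set $\{(z,b)\mid b\in D_J(z)\}$ is closed and has convex slices. By Proposition 2.3 and Fubini's theorem there are countable dense sets $B_J\subset\mathbb R^J$ such that, after a null set is discarded from $Z$,

$$b\in B_J\cap D_J(z)\ \Longrightarrow\ b\in\operatorname{int}D_J(z).\tag{4.2}$$

*Step 2: a finite family.* If $J$ is adapted at $z\in Z$, then by (2.3) $v_J$ is a convex combination of finitely many points of $B_J\cap D_J(z)$. After discarding a small set, we may therefore fix a finite family $\mathcal B$ of pairs $(J,b)$ with $b\in B_J$ such that each $z\in Z$ has an adapted $J$ for which

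$$v_J\in\operatorname{co}\{b\in D_J(z)\mid(J,b)\in\mathcal B\}.\tag{4.3}$$

After discarding another small set, there is also a $\gamma>0$ such that, for $z\in Z$ and $(J,b)\in\mathcal B$,

$$b\notin D_J(z)\ \Longrightarrow\ m_{J,b}(x)\le f(x)-\gamma.\tag{4.4}$$

Let $0<\eta\le\gamma/(n+1)$.

If $(J,b)\in\mathcal B$ and $b\in D_J(z)$, then (4.2) shows that $L(z)$ projects onto $\mathbb R^J$. Hence $|J|\le d(z)$. Call $(J,b)$ *essential* at $z$ if $b\in D_J(z)$ and $|J|=d(z)$. In that case $J$ is adapted at $z$.

*Step 3: smoothing.* Fix $(J,b)\in\mathcal B$. Restrict Lebesgue measure to the set of $z\in Z$ at which this pair is essential, and take the image measure under $z\mapsto x_I$. The image is finite, and by Proposition 2.2 it is absolutely continuous on $\mathbb R^I$.

Theorem 3.1 therefore provides a convex $\mathcal C^2$ function $u_{J,b}$ on $\mathbb R^I$ with two properties. First,

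$$f_{J,b}\le u_{J,b}\le f_{J,b}+\eta/2$$

on an open ball containing $x_I$ for all $z\in Z$. Second, after a small set is discarded from $Z$, we have $u_{J,b}(x_I)=f_{J,b}(x_I)$ whenever $(J,b)$ is essential at $z$. (If $I$ is empty, take the constant $u_{J,b}=f_{J,b}$.)

In the essential case $u_{J,b}$ touches $f_{J,b}$ from above at $x_I$, so its gradient there is the unique subgradient of $f_{J,b}$. Since $m_{J,b}$ touches $f$ from below at $x$, it follows that

$$(\nabla u_{J,b}(x_I),\,b)\in\partial f(x).\tag{4.5}$$

*Step 4: the maximum.* Define

$$g_{J,b}(x)=u_{J,b}(x_I)+b\cdot x_J+\eta|J|,\qquad g=\max_{(J,b)\in\mathcal B}g_{J,b}.$$

Let $z\in Z$ and $d=d(z)$. There are three kinds of pairs in $\mathcal B$.

- For an essential pair, $g_{J,b}(x)=f(x)+\eta d$.
- For a nonessential pair with $b\in D_J(z)$, we have $g_{J,b}(x)\le f(x)+\eta/2+\eta(d-1)$.
- For a pair with $b\notin D_J(z)$, (4.4) gives $g_{J,b}(x)\le f(x)-\gamma+\eta/2+\eta n<f(x)$.

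Essential pairs exist, by (4.3). So $g(x)=f(x)+\eta d$, and the active pieces are exactly the essential ones. By (4.5),

$$\partial g(x)\subset\partial f(x)\subset v+L(z).$$

By (4.3), $\partial g(x)$ contains a vector $v'$ with $v'_J=v_J$ for an adapted $J$. Hence $v'=v$.

We have shown that $P_g=P_f$ on what remains of $Z$. The derivatives of these mappings agree almost everywhere there, and then $g''_{x,v}=f''_{x,v}$ by Proposition 2.1. Take for $Z'$ a large compact subset of the set where this holds. ∎

COROLLARY 4.2. *Let $\mu>0$. In Theorem 4.1 the last equation of (4.1) can be replaced by $g(x)=f(x)$, if the convexity of $g_i$ is weakened to that of $g_i+\frac12\mu|\cdot|^2$.*

PROOF. Discard a small set so that the sets $\{z\in Z\mid d(z)=j\}$ are compact. Their images under $P$ are disjoint, because $d(z)$ depends only on $x$. Choose a smooth, compactly supported $\psi$ that equals $j$ near the $j$th image. Apply Theorem 4.1 with $\eta$ so small that $\eta\sup\|\nabla^2\psi\|\le\mu$, and subtract $\eta\psi$ from every piece. ∎

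We now drop convexity. For positive integers $R$ and $\rho$, let $\Gamma_{R,\rho}(f)$ consist of the pairs in $\Gamma(f)$ with $|x|,|v|\le R$ for which the inequality in (1.3) holds for all $|x'|\le R+1$. These sets increase with $\rho$. Since $f$ is bounded below on bounded sets, their union over $\rho$ contains every pair of $\Gamma(f)$ with $|x|,|v|\le R$.

Suppose $\Gamma_{R,\rho}(f)$ is nonempty. Taking for $x'$ one fixed point of $\operatorname{dom}f$ in the ball shows that $f(x)$ is bounded above on this set. By lower semicontinuity the set is then compact. Define the finite convex function

$$\varphi_{R,\rho}(x')=\sup_{(x,v)\in\Gamma_{R,\rho}(f)}\big\{f(x)+\tfrac12\rho|x|^2+(v+\rho x)\cdot(x'-x)\big\}.$$

It is at most $f+\frac12\rho|\cdot|^2$ on the ball of radius $R+1$. For $(x,v)\in\Gamma_{R,\rho}(f)$ the two functions are equal at $x$, and $v+\rho x\in\partial\varphi_{R,\rho}(x)$. Consequently

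$$(x,v)\mapsto z=(1+\rho)x+v\tag{4.6}$$

maps $\Gamma_{R,\rho}(f)$ in a bi-Lipschitz manner onto a compact set $Z_{R,\rho}(f)$, and the proximal mapping of $\varphi_{R,\rho}$ takes $z$ to $x$. In particular $\mathcal H^n$ is $\sigma$-finite on $\Gamma(f)$.

PROPOSITION 4.3. *Outside a set of $\mathcal H^n$ measure zero in $\Gamma(f)$, the following statements hold for all $R$ and $\rho$.*

(a) *If $(x,v)\in\Gamma_{R,\rho}(f)$, then the proximal mapping of $\varphi=\varphi_{R,\rho}$ is differentiable at the point (4.6), and $f''_{x,v}$ exists and equals $\varphi''_{x,v+\rho x}-\rho|\cdot|^2$.*

(b) *If in addition the point (4.6) is tight for $\varphi$, then $(x,v)$ is tight for $f$.*

(c) *If $(x,v)$ is tight for $f$ and $|x|,|v|<R$, then for all large $\rho$ the pair lies in $\Gamma_{R,\rho}(f)$ and the point (4.6) is tight for $\varphi_{R,\rho}$.*

PROOF. Exclude, for all $R$ and $\rho$, the pairs for which $z$ is not a density point of $Z_{R,\rho}(f)$ or not a point of differentiability of the proximal mapping.

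(a) Near $x$ we have $f+\frac12\rho|\cdot|^2\ge\varphi$, with equality at $x$. Hence $\Delta_tf+\rho|\cdot|^2\ge\Delta_t\varphi$ on any bounded set, for small $t$. This gives the lower inequality required for epi-convergence. For the upper one, take any $w$. By density there are $w_t\to w$ with $z+tw_t\in Z_{R,\rho}(f)$. The two functions agree at the proximal images of these points. So the two sides of the inequality agree at the vectors $\xi_t$ of Proposition 2.1, and that proposition gives the required limit at every point of $\operatorname{dom}\varphi''_{x,v+\rho x}$.

(b) By (a), $\operatorname{dom}f''_{x,v}=L^\perp$, where $L$ is the space $L(z)$ formed from $\varphi$. The set $\partial f(x)$ contains $\partial\varphi(x)-\rho x$, which is a neighborhood of $v$ in $v+L$. Thus equality holds in (1.5).

(c) By (a), $L=(\operatorname{dom}f''_{x,v})^\perp$ does not depend on $\rho$. Tightness means that $\partial f(x)$ is a neighborhood of $v$ in $v+L$. Choose a simplex in $\partial f(x)$ that is also such a neighborhood and whose vertices $v'$ satisfy $|v'|\le R$. For large $\rho$, the pair $(x,v)$ and all the pairs $(x,v')$ lie in $\Gamma_{R,\rho}(f)$. The simplex is then contained in $\partial\varphi_{R,\rho}(x)-\rho x$, and Proposition 2.1 applies. ∎

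We come to the main result.

THEOREM 4.4. *Let $f$ be proper and lower semicontinuous on $\mathbb R^n$, and let $S\subset\Gamma(f)$ be a Borel set with $\mathcal H^n(S)<\infty$. The following are equivalent.*

(a) *$\mathcal H^n$-almost every pair in $S$ is tight.*

(b) *There are countably many functions $h_j$ of the form (1.2) such that the sets $\Gamma_0(h_j)$ cover $S$ up to a set of $\mathcal H^n$ measure zero.*

(c) *For every $\varepsilon>0$ there are a compact set $S'\subset S$ with $\mathcal H^n(S\setminus S')<\varepsilon$ and a maximum $g$ of finitely many $\mathcal C^2$ functions on $\mathbb R^n$ such that*

$$g(x)=f(x),\qquad v\in\partial g(x),\qquad g''_{x,v}=f''_{x,v}\qquad\text{for all }(x,v)\in S'.$$

*Moreover, for every $h$ of the form (1.2), the pairs of $\Gamma(f)\cap\Gamma_0(h)$ that are not tight for $f$ form a set of $\mathcal H^n$ measure zero.*

PROOF. Assume (a). By Proposition 4.3(c) we can choose $R$, and then $\rho$, so that all of $S$ except a set of measure less than $\varepsilon/2$ lies in $\Gamma_{R,\rho}(f)$ and is carried by (4.6) to tight points of $\varphi=\varphi_{R,\rho}$. We may also require Proposition 4.3(a) to hold at these pairs.

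Apply Corollary 4.2 to $\varphi$ and these points. Because (4.6) is bi-Lipschitz, we obtain a max function $\tilde g$ and a compact $S'$ with $\mathcal H^n(S\setminus S')<\varepsilon$ such that, on $S'$,

$$\tilde g(x)=\varphi(x)=f(x)+\tfrac12\rho|x|^2,\qquad v+\rho x\in\partial\tilde g(x),\qquad \tilde g''_{x,v+\rho x}=f''_{x,v}+\rho|\cdot|^2 .$$

Then $g=\tilde g-\frac12\rho|\cdot|^2$ satisfies (c).

Condition (c) implies (b): take $\varepsilon=1/j$ and use Example 1.2.

The final assertion implies that (b) gives (a), so it remains to prove that assertion. Let $\varphi_{R,\rho}$ and $\chi_{R,\rho}$ be the convex functions formed from $f$ and $h$. Their proximal mappings agree on the image under (4.6) of the compact set $\Gamma_{R,\rho}(f)\cap\Gamma_{R,\rho}(h)$.

Every pair of $\Gamma_0(h)$ is tight for $h$, by Example 1.2. By Proposition 4.3(c), applied to $h$, almost every pair of $\Gamma(f)\cap\Gamma_0(h)$ therefore lies in one of these countably many compact sets and corresponds to a tight point of $\chi_{R,\rho}$. By Proposition 2.4, almost every such point is tight for $\varphi_{R,\rho}$. By Proposition 4.3(b), almost every such pair is tight for $f$. ∎

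Thus, on $S'$, the second-order epi-derivative of $f$ is given by the multiplier formula of [1, Theorem 4.5] for one fixed finite list of $\mathcal C^2$ functions. By contrast, the nontight part of the graph in Example 1.4 cannot be captured even by countably many fully amenable functions.

THEOREM 4.5. *If $f$ is convex, the conditions of Theorem 4.4 are also equivalent to the following one.*

(d) *For every $\varepsilon>0$ there are a compact $S'\subset S$ with $\mathcal H^n(S\setminus S')<\varepsilon$ and a maximum $g$ of finitely many convex $\mathcal C^2$ functions on $\mathbb R^n$ such that*

$$|g(x)-f(x)|\le\varepsilon,\qquad v\in\partial g(x),\qquad g''_{x,v}=f''_{x,v}\qquad\text{for all }(x,v)\in S'.$$

*If $f$ is strongly convex, one can require $g(x)=f(x)$ in (d). For any closed proper convex $f$, almost every pair of $\Gamma(f)$ is tight if and only if, for every ball $B$ and every $\varepsilon>0$, some maximum $g$ of finitely many convex $\mathcal C^2$ functions satisfies*

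$$|\{z\in B\mid P_g(z)\ne P_f(z)\}|<\varepsilon .$$

PROOF. Theorem 4.1 with $\eta\le\varepsilon/n$, together with the parametrization (2.1), shows that (a) implies (d). Clearly (d) implies (b).

If $f-\frac12\mu|\cdot|^2$ is convex for some $\mu>0$, its tight pairs are the pairs $(x,v-\mu x)$ with $(x,v)$ tight for $f$. Apply Corollary 4.2 to it and add $\frac12\mu|\cdot|^2$ to every piece.

For the last statement let $S$ be the image of $B$ under (2.1), and note that $v\in\partial g(x)$ means $P_g(x+v)=x$. Then (d) gives the stated approximation, and that approximation gives (b). ∎

The next corollary covers, for instance, the nuclear norm, the rank function and the indicator of the semidefinite cone. The stratification argument is of the kind used in [15].

COROLLARY 4.6. *If $f$ is proper, lower semicontinuous and semialgebraic, then almost every pair in $\Gamma(f)$ is tight. Hence Theorem 4.4(c) holds for every Borel set $S\subset\Gamma(f)$ of finite measure.*

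PROOF. The set $\Gamma(f)$ is semialgebraic. It is therefore a finite union of $\mathcal C^1$ manifolds, on each of which the projection $(x,v)\mapsto x$ has constant rank [21]. None has dimension greater than $n$, since $\mathcal H^n$ is $\sigma$-finite on $\Gamma(f)$. Those of smaller dimension are null. Let $\Sigma$ be one of dimension $n$, with projection of rank $k$.

At almost every point of $\Sigma\cap\Gamma_{R,\rho}(f)$, the tangent space of $\Sigma$ agrees with that of the Lipschitz manifold $z\mapsto(P(z),z-(1+\rho)P(z))$, where $P$ is the proximal mapping of $\varphi_{R,\rho}$. The vertical part of this space is $\{0\}\times L(z)$, so $\dim L(z)=n-k$. By Proposition 4.3(a) and (1.5), we have $\operatorname{dom}f''_{x,v}=L(z)^\perp$ and $\partial f(x)\subset v+L(z)$. The fiber of $\Sigma$ over $x$ is a manifold of dimension $n-k$ through $v$, contained in $\partial f(x)$. It is thus a neighborhood of $v$ in $v+L(z)$, and the pair is tight. ∎

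The approximation carries over to composite problems in which the outer function need not be piecewise linear-quadratic.

COROLLARY 4.7. *Let $\theta$ be a closed proper convex function on $\mathbb R^d$ for which almost every pair of $\Gamma(\theta)$ is tight. Let $F:\mathbb R^n\to\mathbb R^d$ be of class $\mathcal C^2$, and let $R,\varepsilon>0$. There is a maximum $g$ of finitely many convex $\mathcal C^2$ functions on $\mathbb R^d$ with the following property. For all $(u,v)\in\mathbb R^d\times\mathbb R^n$ with $|u|\le R$, outside a set of measure less than $\varepsilon$, the system*

$$y\in\partial\theta(F(x)+u),\qquad y\nabla F(x)=v\tag{4.7}$$

*has the same solutions with $|x|,|y|\le R$ as the system with $g$ in place of $\theta$.*

PROOF. For such a solution of either system, $z=F(x)+u+y$ lies in a fixed ball $B$. By Theorem 4.5 choose $g$ with $P_g=P_\theta$ on $B\setminus E$, where $E\subset B$ has small measure. For $P$ equal to either proximal mapping, put

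$$\Theta(x,z)=\big(P(z)-F(x),\ (z-P(z))\nabla F(x)\big).$$

A solution of the corresponding system satisfies $\Theta(x,z)=(u,v)$. Both proximal mappings are nonexpansive, and they agree somewhere in $B$. So both mappings $\Theta$ have Lipschitz constants on $\{|x|\le R\}\times B$ that are bounded independently of $g$. The two images of $\{|x|\le R\}\times E$ therefore have measure at most a constant times $|E|$. If $(u,v)$ lies in neither image, every solution in question has $z\notin E$, and so it solves both systems. ∎

With $g$ in place of $\theta$, (4.7) is the multiplier rule of the ordinary nonlinear program of minimizing $\alpha-v\cdot x$ subject to $g_i(F(x)+u)\le\alpha$ for all $i$.

We close by showing that two features of Theorem 4.5 cannot be removed. The error in the values is necessary. It is also necessary to admit linearly dependent active constraints, as the Mangasarian-Fromovitz qualification does.

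PROPOSITION 4.8. *Let $f(x)=|x|$ on $\mathbb R^n$, $n\ge2$, and let $g$ be a convex function of the form (1.1).*

(a) *If $g(0)=0$, then the points $x\ne0$ with $g(x)=|x|$ and $x/|x|\in\partial g(x)$ lie on finitely many rays.*

(b) *There is an $\varepsilon_0>0$, depending only on $n$, such that if $P_g=P_f$ on the ball of radius $2$ outside a set of measure less than $\varepsilon_0$, then the gradients of the pieces active at $0$ are affinely dependent.*

PROOF. The set $Q=\partial g(0)$ is the convex hull of the active gradients, and hence a polytope.

(a) Let $e=x/|x|$. The subgradient inequality at $x$ gives $g(x')\ge e\cdot x'$ for all $x'$, so $e\in Q$. The subgradient inequality at $0$ gives $y\cdot e\le1$ for all $y\in Q$. Thus $e$ is normal to $Q$ at $e$, and so it is the orthogonal projection of $0$ on the affine hull of a face of $Q$. There are only finitely many such points.

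(b) We have $P_g(z)=0$ exactly on $Q$, and $P_f(z)=0$ exactly on the closed unit ball. If (b) were false, there would be simplices whose intersections with the ball of radius $2$ converge in measure to the unit ball. By convexity the simplices would converge to the unit ball in the Hausdorff metric. The ball would then have at most $n+1$ extreme points, which is absurd. ∎
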